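# Joint Convergence in Learning-Based Dynamic Routing: The Convergence Region of Semi-Gradient SARSA Shrinks to a Point in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based traffic controllers come with few quantitative guarantees near capacity. Wu, Zhang and Jin studied routing over parallel servers by semi-gradient SARSA with quadratic features. Their theorem states that the traffic is stable and that the weights approach a bounded region around the least-squares optimal weight vector. We keep their features, policy and update direction, and repair two safeguards of the algorithm. We then prove that, at load $\rho$ and at any temperature, the region has radius $O(1-\rho)$ almost surely, and the average number of jobs is within an additive constant of the best possible. Both statements hold for the original linear cost and for a quadratic cost. We also extend stability to networks with routing and scheduling. For the quadratic cost, the mean square error between the learned and the optimal action values is bounded independently of the load, and the learning controller is heavy-traffic optimal when there is one bottleneck.

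## I. Introduction

Reinforcement learning (RL) is an appealing way to route jobs because it does not need the arrival and service rates. Its analysis for queues is difficult: states, costs and features are unbounded, and the policy being learned decides whether the data are stable. Near capacity the queues also mix slowly, so one might expect the guarantees to deteriorate.

Wu, Zhang and Jin [1] considered a semi-gradient SARSA (SGS) algorithm for parallel servers. Their main theorem states that, in a stabilizable system, the long-run mean number of jobs is below some constant $M$, and the weights are eventually within some mean distance $B$ of the best approximating weight vector $w^*$. The argument assumes a small temperature and small costs. The existence of a finite $B$ already follows from the projection step, and $M$ is not compared with the optimum. This leaves three questions:

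1. How large is the convergence region, and how does it depend on congestion?
2. How far from optimal is the traffic under the learning controller?
3. Does joint convergence extend to service networks, as asked in [1]?

These questions draw on RL theory and on heavy-traffic theory. Temporal-difference (TD) learning converges for a fixed policy [4]. Linear SARSA converges to a point when the policy has a small Lipschitz constant [5], [6]. On finite state spaces it approaches a small region when the rewards are small [7]. For routing, [3] proves stability of a different learning scheme on a bridge network. The follow-up paper [2] states almost sure convergence of SGS to $w^*$ itself. Section IV shows that this cannot hold in general, so a positive radius is unavoidable. Fluid and diffusion models have been used to choose features for TD learning in [8], [9].

On the queueing side, MaxWeight with fixed weights is throughput optimal [10], and it is heavy-traffic optimal with one bottleneck [11]. Drift arguments give steady-state versions of this result [12], with an $O(\log\frac1{1-\rho})$ gap in discrete-time models [13]. These results do not say which weights a learning algorithm finds.

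We show that congestion helps SGS. Under a nearly greedy policy, the drift of the approximate value function is bounded in mean square, uniformly in the load. The bootstrapping term in the TD error is therefore a bounded disturbance. In contrast, an error in one weight produces a signal proportional to the length of the corresponding queue. Comparing the two requires no small Lipschitz constant and no mixing-time bound.

The contributions are as follows.

1. For parallel servers we obtain $B=O(1-\rho)$ almost surely, and $M=\rho/(1-\rho)+O(1)$, which is optimal up to the additive constant (Theorem 1).
2. For networks we prove stability with exponential moments, for any step sizes and any temperature (Theorem 2).
3. For the quadratic cost we bound the weight error by the reciprocal of the queue length, bound the error relative to the optimal action values uniformly in the load, and prove heavy-traffic optimality (Theorems 1 and 2).

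Section II gives the model and the algorithm. Section III states and proves the results. Section IV gives an example, and Section V concludes.

## II. Modeling and Formulation

This section describes a class of networks that contains the parallel system, the Markov decision process (MDP), and the algorithm. We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $V_w(x)=\sum_n w_nx_n^2$.

### A. System modeling

There are $N$ queues, with state $x\in\mathbb Z_{\ge0}^N$. They are driven by $I$ independent Poisson clocks with rates $r_i>0$, and $\Lambda=\sum_i r_i$. Clock $i$ has a menu $\mathcal A_i$ of moves. A move is an arrival $e_n$, a departure $-e_n$, a transfer $e_m-e_n$, or the hold $0$. Every menu that contains a transfer also contains $0$, and at least one menu consists of arrivals only.

An action $a=(a_i)$ selects one move from each menu. When clock $i$ rings, the state becomes $x+a_i(x)$, where $a_i(x)=a_i$ if $x+a_i\ge0$ and $a_i(x)=0$ otherwise. This allows several sources, cycles, and servers shared among queues. A clock with menu $\{e_n\}$ or $\{-e_n\}$ is *dedicated* to queue $n$.

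Let $\mathcal A_i^0=\mathcal A_i\cup\{0\}$ if $\mathcal A_i$ contains a departure, and $\mathcal A_i^0=\mathcal A_i$ otherwise. Define
$$H(p)=-\sum_i r_i\min_{v\in\mathcal A_i^0}\langle p,v\rangle,\qquad p\in\mathbb R^N .$$
The system is *stabilizable* if
$$H(p)>0\quad\text{for all } p\ge0,\ p\ne0. \tag{1}$$
This condition is necessary up to its boundary: if $H(p)<0$ for some $p\ge0$, then $\langle p,x\rangle$ grows linearly under every policy.

The *parallel system* of [1] has one clock with rate $\lambda$ and menu $\{e_1,\dots,e_N\}$, and $N$ clocks with rates $\mu_n$ and menus $\{-e_n\}$. We put $\mu=\sum_n\mu_n$, $\rho=\lambda/\mu$ and $\epsilon=1-\rho$. For $p\ge0$,
$$H(p)=\sum_n\mu_n(p_n-\min p)+\mu\epsilon\min p, \tag{2}$$
so (1) means $\lambda<\mu$.

Fix a set $\mathcal C$ of clocks that includes every clock with more than one move. The features and the approximate action value are
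$$\phi_n(x,a)=x_n^2+\sum_{i\in\mathcal C}\big[(x+a_i(x))_n^2-x_n^2\big],\qquad \hat Q(x,a;w)=\langle w,\phi(x,a)\rangle .$$
For the parallel system, $\mathcal C$ consists of the arrival clock, so $\phi_n=(x_n+\mathbb I_{\{n=a\}})^2$ as in [1]. The policy is
$$\pi_w(a|x)\propto\exp\big(-\hat Q(x,a;w)/\iota\big),\qquad \iota>0.$$

### B. MDP formulation

Actions are chosen at epochs $t_k$, and $x[k]=x(t_k)$. We treat two formulations.

- **Linear cost (L).** The epochs are the times at which the state changes, and $c[k+1]=\|x[k+1]\|_1(t_{k+1}-t_k)$. This is the formulation of [1].
- **Quadratic cost (Q).** Every ring is an epoch, and $c[k+1]=\langle b,\phi(x[k],a[k])\rangle(t_{k+1}-t_k)$ with $b\in\mathbb R^N_{>0}$. This is the holding cost $\sum_n b_nx_n^2$, with the selected moves counted as they are in the features.

In both cases the epoch rate $\Lambda(x,a)$ lies in $[\min_i r_i,\Lambda]$. Let $\bar c(x,a)$ be the mean one-step cost, let $\gamma\in(0,1)$ be the discount factor, and put $\beta=1-\gamma$. The optimal action value $Q^*$ is a fixed point of
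$$(\mathcal TQ)(x,a)=\bar c(x,a)+\gamma\,\mathsf E\big[\min_{a'}Q(x',a')\,\big|\,x,a\big].$$
Since moves are bounded, $\mathcal T^jQ\to Q^*$ pointwise for every $Q$ of polynomial growth.

The weights range over the compact convex set
$$\mathcal W=\{w:\ w_{\min}\le w_n\le Rw_m\ \text{for all } n,m,\quad \|w\|\le C_\Gamma\},$$
where $R\ge1$ and $0<w_{\min}\le C_\Gamma/\sqrt N$. The ratio constraint is vacuous if $R\ge C_\Gamma/w_{\min}$. Under (Q) we assume that $\mathcal W$ contains
$$w^\circ=b/(\beta\Lambda).$$

Let $\pi^*$ be greedy for $Q^*$, with stationary state-action law $d^*$. Following [1], let
$$w^*\in\arg\min_{w\in\mathcal W}\ \mathsf E_{d^*}\big[(Q^*-\hat Q(\cdot\,;w))^2\big].$$
Under (Q) we prove that $d^*$ exists and has all moments. Under (L) we assume, as the definition in [1] does implicitly, that it exists and has finite fourth moments. Only statements that mention $w^*$ use this assumption.

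### C. Semi-gradient SARSA algorithm

Start from any $x[0]$ and any $w[0]\in\mathcal W$, and draw $a[0]\sim\pi_{w[0]}(\cdot|x[0])$. Write $\phi[k]=\phi(x[k],a[k])$. Let $\Gamma$ be the Euclidean projection onto $\mathcal W$, and fix $B_\alpha>0$.

> **Algorithm 1 (SGS).** For $k=0,1,\dots$:
> 1. Apply $a[k]$, and observe $x[k+1]$ and $c[k+1]$.
> 2. Draw $a[k+1]\sim\pi_{w[k]}(\cdot|x[k+1])$.
> 3. Compute $\Delta[k]=c[k+1]+\langle w[k],\gamma\phi[k+1]-\phi[k]\rangle$.
> 4. If $\alpha_k|\Delta[k]|\,\|\phi[k]\|^2\le B_\alpha$, set $w[k+1]=\Gamma(w[k]+\alpha_k\Delta[k]\phi[k])$. Otherwise set $w[k+1]=w[k]$.

Two safeguards differ from [1]. First, the projection onto a ball used there does not keep the weights positive, although the stability argument needs positivity. We project onto $\mathcal W$; a floor on the weights also appears in [2]. Second, [1] skips an update whenever $\Delta[k]\phi[k]$ exceeds a fixed threshold, which discards congested states forever. We skip it only when it would change the current value estimate by more than $B_\alpha$. The step size condition is
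$$\alpha_k>0\ \text{nonincreasing},\qquad \sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty. \tag{3}$$
It adds monotonicity to the condition in [1].

## III. Joint Convergence Guarantee

Throughout, $K$ and the constants in $O(\cdot)$ depend only on the menus, $\gamma$, $b$, $R$, $C_\Gamma$, an upper bound on $\iota/w_{\min}$, and positive lower and upper bounds on the rates. **They do not depend on how close the system is to capacity.** Constants denoted by $C$ may depend on all the data. Both may change from line to line. Define
$$\kappa(w)=\Big(\sum_n 1/w_n\Big)^{-1}.$$

**Theorem 1 (Joint convergence for parallel servers).** *Consider a stabilizable parallel system, any temperature $\iota>0$, and step sizes satisfying (3). The following hold almost surely.*

*(i) Under either cost,*
$$\limsup_{t\to\infty}\frac1t\int_0^t\|x(s)\|_1\,ds\le\frac\rho\epsilon+K,$$
*and no policy has a long-run average below $\rho/\epsilon$.*

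*(ii) Under (L),*
$$\limsup_{k\to\infty}\|w[k]-w^*\|\le K\max\{\epsilon,w_{\min}\}.$$
*If $\epsilon<w_{\min}^3/K$, then $w[k]\to w^*=w_{\min}\mathbf 1$. If $w_{\min}\le\kappa^*:=\epsilon/(4\beta\Lambda)$, then*
$$\limsup_{k\to\infty}|\kappa(w[k])-\kappa^*|\le K\epsilon^2 .$$

*(iii) Under (Q),*
$$\limsup_{k\to\infty}\|w[k]-w^*\|\le K\epsilon,\qquad \|w^*-w^\circ\|\le K\epsilon .$$
*The long-run time average of $\sum_nb_nx_n^2$ is at most $1+K\epsilon$ times $\kappa(b)\rho(1+\rho)/\epsilon^2$, and no policy goes below the latter value.*

For fixed algorithm parameters, both (ii) and (iii) give $B=O(1-\rho)$. The bounds also hold in the mean, as in [1], because the weights are bounded and Theorem 2(i) gives uniform integrability of the traffic averages.

The two costs behave differently. Under (L) the value function grows linearly, so congestion pushes the quadratic weights down. They converge to the floor when the floor is high. When the floor is low, (ii) identifies their scale with relative error $O(\epsilon)$; since $K$ depends on $\iota/w_{\min}$, this is a low-temperature statement. Under (Q) the weights concentrate at $w^\circ$, which may lie in the interior of $\mathcal W$.

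Let $\mathcal D(w)$ be the set of stationary laws of $(x,a)$ under $\pi_w$.

**Theorem 2 (Joint convergence for networks).** *Consider a stabilizable network and any temperature $\iota>0$.*

*(i) Under either cost and for arbitrary positive step sizes, there are $\theta>0$ and $M<\infty$ such that, for every initial condition,*
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E\,e^{\theta\|x(s)\|_1}\,ds\le M .$$

*Now assume (Q), (3), and that every queue has a dedicated clock. The following hold almost surely.*

*(ii) With $\sigma^2=\inf\{\mathsf E_d\,x_n^2:\ n\le N,\ w\in\mathcal W,\ d\in\mathcal D(w)\}$,*
$$\limsup_{k\to\infty}\|w[k]-w^\circ\|\le K/\sigma .$$

*(iii) If $k\alpha_k\to\infty$, the long-run averages over $k$ of*
$$\big(\hat Q(x[k],a[k];w[k])-Q^*(x[k],a[k])\big)^2\quad\text{and}\quad\big(Q^*(x[k],a[k])-\min_aQ^*(x[k],a)\big)^2$$
*are at most $K$.*

*(iv) Suppose that $k\alpha_k\to\infty$ and that there is one bottleneck: for some unit vector $\xi\ge0$ and some $\delta_0>0$,*
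$$H(p)\ge\delta_0\operatorname{dist}(p,\mathbb R_{\ge0}\,\xi)\quad\text{for all }p\ge0 .$$
*Let $K$ depend also on $\xi$ and $\delta_0$. If $H(\xi)\le1/K$, the long-run time average of $\sum_nb_nx_n^2$ is at most $1+K\sqrt{H(\xi)}$ times that of any policy.*

Upper bounds on long-run averages refer to the limit superior, and lower bounds to the limit inferior. Part (ii) quantifies the coupling studied in [1]: longer queues force more accurate weights. For comparison with (iii), $Q^*$ is typically of order $\epsilon^{-2}$ in the parallel system.

Section III-A proves stability. Section III-B reduces the learning dynamics to steady-state inequalities, and Section III-C gives the steady-state estimates. Sections III-D and III-E treat the weights, and Section III-F the optimality gaps.

### A. Convergence of $x[k]$

For $w\in\mathcal W$ put $p=w\circ x$, and define
$$h_w=H(p),\qquad g_w=2\sum_{i\in\mathcal C}\min_{v\in\mathcal A_i^0}\langle p,v\rangle,$$
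$$s_i=\langle p,a_i(x)\rangle-\min_{v\in\mathcal A_i^0}\langle p,v\rangle,\qquad S_w=\sum_ir_is_i .$$
The functions $h_w$ and $g_w$ are $K\|w\|$-Lipschitz in $x$. Since $a_i(x)\in\mathcal A_i^0$, we have $s_i\ge0$.

Some move in each menu gives $s_i=0$. Indeed, a blocked move $v$ has $\langle p,v\rangle\ge0$, so replacing it by $0$ does not increase its value. If $0$ was added to the menu, then a departure has effective value at most $0$. In particular, $s_i=0$ for $i\notin\mathcal C$.

Let $\mathcal L_aF(x)=\sum_ir_i[F(x+a_i(x))-F(x)]$. Expanding the squares gives
$$\mathcal L_aV_w=-2h_w+2S_w+O(\|w\|), \tag{4}$$
$$\hat Q(x,a;w)=V_w+g_w+2\sum_is_i+O(\|w\|). \tag{5}$$

We call a stationary policy $\pi$ *nearly greedy for $w$* if
$$\sum_a\pi(a|x)S_w(x,a)^2\le K\|w\|^2\quad\text{for all }x .$$
By (5), $\pi_w(a|x)\le\exp(-S_w/(\Lambda\iota))$ whenever $S_w\ge K\|w\|$. Since $\iota\le K\|w\|$, the policy $\pi_w$ is nearly greedy for $w$.

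Let $\mathcal G_k$ be the history just before $a[k]$ is drawn. Put $w[-1]=w[0]$ and $U_k=(1+V_{w[k-1]}(x[k]))^{1/2}$.

**Lemma 1.** *For every sufficiently small $\theta>0$ there are $\delta>0$ and $C$, independent of the step sizes and the initial condition, such that*
$$\mathsf E[e^{\theta U_{k+1}}\mid\mathcal G_k]\le(1-\delta)e^{\theta U_k}+C. \tag{6}$$

*Proof:* Step 4 of the algorithm gives
$$\|w[k+1]-w[k]\|\le\min\{2C_\Gamma,\ B_\alpha/\|\phi[k]\|\}\le \frac{C}{1+\|x[k]\|^2}.$$
Hence replacing $w[k]$ by $w[k-1]$ changes $U_{k+1}^2$ by at most $C$, and $|U_{k+1}-U_k|\le C$. By (1) and homogeneity, $h_w\ge\|x\|/C$. Since $a[k]\sim\pi_{w[k-1]}$, (4) yields
$$\mathsf E[U_{k+1}^2-U_k^2\mid\mathcal G_k]\le-U_k/C+C .$$
Now $U_{k+1}-U_k\le(U_{k+1}^2-U_k^2)/(2U_k)$. Thus $U_k$ has bounded increments, and its drift is at most $-1/C$ above a fixed level. As in [15], the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives (6). ∎

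*Proof of Theorem 2(i):* By (6), for small $\theta$ the sequence $\mathsf Ee^{2\theta\|x[k]\|_1}$ is bounded, and its limit superior has a bound independent of the initial condition. Moreover,
$$\mathsf E\int_0^te^{\theta\|x(s)\|_1}ds\le\frac1{\min_ir_i}\sum_k\mathsf E\big[e^{\theta\|x[k]\|_1};\,t_k\le t\big].$$
The terms with $k\le3\Lambda t$ contribute at most $Mt+o(t)$. For $k>3\Lambda t$, a Poisson tail bound gives $\mathsf P(t_k\le t)\le e^{(e-1)\Lambda t-k}\le e^{-k/3}$. By Cauchy–Schwarz, these terms have a bounded sum. ∎

We use the comparison theorem [19, Theorem 14.3.7] in the following form. If a countable chain with kernel $P$ satisfies $PF\le F-f_1+f_2$ for finite nonnegative $F,f_1,f_2$, then $\mathsf Ef_1\le\mathsf Ef_2$ under every stationary law. The proof of Lemma 1 with frozen weights therefore shows that every nearly greedy policy has a stationary law, and that each of its stationary laws has an exponential moment.

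### B. Step sizes and averaging

From now on (3) holds.

**Proposition 1.** *Almost surely, only finitely many updates are skipped.*

*Proof:* By Lemma 1, update $k$ is skipped with probability at most $\alpha_k^2\,\mathsf E[\Delta[k]^2\|\phi[k]\|^4]/B_\alpha^2\le C\alpha_k^2$. The Borel–Cantelli lemma applies. ∎

An *averaging scheme* is a sequence of averages of one of two kinds. The first kind is uniform over $0\le k<j$. The second has weights proportional to $\alpha_k$ over $k_j\le k<l_j$, where $k_j\to\infty$ and $\inf_j\sum_{k_j\le k<l_j}\alpha_k>0$. Schemes may depend on the sample path.

Call a random sequence $\eta_k$ *negligible* if $\sum\alpha_k\eta_k$ and $\sum\eta_k/(k+1)$ converge almost surely. Its averages then tend to zero along every scheme, by the Cauchy criterion and Kronecker's lemma. Three types of sequence are negligible:

- martingale differences bounded in $L^2$;
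- differences $Y_{k+1}-Y_k$ with $Y_k$ bounded in $L^2$, by summation by parts and monotonicity of $\alpha_k$;
- sequences with $\mathsf E|\eta_k|\le C\alpha_k$.

The next lemma follows the occupation measure method of [16].

**Lemma 2.** *Almost surely, the following holds for every scheme and every function $G(x,a,w)$ that is continuous in $w$ and bounded in absolute value by a polynomial in $x$. If $\mathsf E_dG(\cdot,w)\le0$ for all $w\in\mathcal W$ and $d\in\mathcal D(w)$, then the averages of $G(x[k],a[k],w[k])$ have limit superior at most $0$.*

*Proof:* Choose $\theta$ so small that $e^{\theta U_k}$ is bounded in $L^2$. By (6), $e^{\theta U_k}$ is at most a constant plus a negligible sequence. Hence the empirical laws of $(x[k],a[k],w[k])$ along a scheme have a bounded exponential moment. They are tight, and $G$ is uniformly integrable under them. Let $\nu$ be a limit point.

Let $P_w$ be the state-action kernel under $\pi_w$. Fix a state-action pair $y$ and a Lipschitz function $\psi$ on $\mathcal W$. Put $Y_k=\psi(w[k])\mathbb I_{\{(x[k],a[k])=y\}}$. Then
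$$\psi(w[k])\,P_{w[k]}(y\,|\,x[k],a[k])-Y_k$$
is the sum of a bounded martingale difference, the difference $Y_{k+1}-Y_k$, and a term bounded by $C\|w[k+1]-w[k]\|$. It is therefore negligible, and
$$\int\psi(w)\big[P_w(y|x,a)-\mathbb I_{\{(x,a)=y\}}\big]\,d\nu=0 .$$
Let $y$ range over all pairs and $\psi$ over a countable dense family. It follows that, for $\nu$-almost every $w$, the conditional law of $(x,a)$ given $w$ belongs to $\mathcal D(w)$. Thus $\int G\,d\nu\le0$. ∎

Let $\bar\Delta(x,a,w)$ be the conditional mean of $\Delta[k]$ given $(x[k],a[k],w[k])=(x,a,w)$. The mean update is $m(w,d)=\mathsf E_d[\bar\Delta\phi]$.

**Lemma 3.** *Almost surely, every limit point of $w[k]$ is the endpoint $\omega(0)$ of a Lipschitz path $\omega:(-\infty,0]\to\mathcal W$ with the following property. Suppose that $z\in\mathcal W$, that $\psi$ is continuous, and that $\langle w-z,m(w,d)\rangle\le\psi(w)$ for all $w\in\mathcal W$ and $d\in\mathcal D(w)$. Then*
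$$\langle\omega-z,\dot\omega\rangle\le\psi(\omega)$$
*wherever $\omega$ is differentiable. In particular, if $\psi(w)<0$ whenever $\|w-z\|>B$, then $\limsup_k\|w[k]-z\|\le B$.*

*Proof:* By Proposition 1 and nonexpansiveness of $\Gamma$, for all large $k$,
$$\|w[k+1]-z\|^2-\|w[k]-z\|^2\le2\alpha_k\big(\langle w[k]-z,\phi[k]\rangle\bar\Delta[k]+\eta_k\big), \tag{7}$$
where $\bar\Delta[k]=\bar\Delta(x[k],a[k],w[k])$ and
$$\eta_k=\langle w[k]-z,\phi[k]\rangle(\Delta[k]-\bar\Delta[k])+\tfrac12\alpha_k\Delta[k]^2\|\phi[k]\|^2 .$$
This sequence is negligible. It is affine in $z$, so one null set serves for all $z$.

Place $w[k]$ at time $\tau_k=\sum_{j<k}\alpha_j$ and interpolate linearly. The quantity $\|\Delta[k]\phi[k]\|$ is at most $Ce^{\theta U_k}$ plus a martingale difference bounded in $L^2$. It is thus at most $C$ plus a negligible sequence, and
$$\|w[l]-w[k]\|\le C(\tau_l-\tau_k)+o(1)$$
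uniformly in $l\ge k$ as $k\to\infty$. Shift the interpolation along a subsequence of epochs that converges to the given limit point. By the Arzelà–Ascoli argument, a further subsequence converges locally uniformly to a Lipschitz path $\omega$.

For $s<t\le0$, sum (7) over the corresponding epochs and apply Lemma 2 with $G=\langle w-z,\phi\rangle\bar\Delta-\psi(w)$. This gives
$$\|\omega(t)-z\|^2-\|\omega(s)-z\|^2\le2\int_s^t\psi(\omega),$$
and the differential inequality follows. For the last claim, $\psi$ is bounded above by a negative constant on $\{w\in\mathcal W:\|w-z\|\ge B'\}$ for each $B'>B$. If $\|\omega(0)-z\|>B$, then $\|\omega(t)-z\|\to\infty$ as $t\to-\infty$, which is impossible in $\mathcal W$. ∎

### C. Steady-state estimates

The following lemma is the main estimate. MaxWeight dynamics can be viewed as a subgradient flow, and [14] uses the distance to the set of minimizers. We instead integrate the squared distance over all sublevel sets. This requires no assumption on the bottlenecks.

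**Lemma 4.** *Let $d$ be a stationary law of a policy that is nearly greedy for $w$, and put $D=1+(h_w+S_w)/\|w\|$. Then $\mathsf E_dD^2\le K$.*

*Proof:* By homogeneity, take $\|w\|=1$. Write $h(y)=H(w\circ y)$ for $y\in\mathbb R^N$, and let $L\le K$ bound the change of $h$ in one move. Define
$$F_\tau(x)=\min\{V_w(x-y):\ y\in\mathbb R^N,\ h(y)\le\tau\},\qquad F=\int_0^\infty F_\tau\,d\tau .$$
We have $F_\tau\le V_w$, and $F_\tau(x)=0$ for $\tau\ge h(x)$. So $0\le F\le hV_w$, and $F$ is integrable under $d$.

Let $y$ attain the minimum at $x$, and use the same $y$ at the neighboring states. Since $a_i(x)\in\mathcal A_i^0$,
$$-\sum_ir_i\langle w\circ y,a_i(x)\rangle\le h(y)\le\tau .$$
Also $\sum_ir_i\langle w\circ x,a_i(x)\rangle=S_w-h(x)$. Therefore
$$\mathcal L_aF_\tau(x)\le2\big(\tau-h(x)+S_w+\Lambda\big).$$
If $\tau\ge h(x)+L$, then $F_\tau$ vanishes at $x$ and at all its neighbors. Integrating over $0\le\tau\le h(x)+L$ gives
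$$\mathcal L_aF\le-h^2+L^2+2(h+L)(S_w+\Lambda)\le-\tfrac12h^2+K(1+S_w^2).$$
Stationarity gives $\mathsf E_d[\mathcal L_aF/\Lambda(x,a)]=0$. Since $\mathsf E_dS_w^2\le K$, we obtain $\mathsf E_dh^2\le K$. ∎

By (4), (5), the Lipschitz bound on $g_w$, and near greediness at the next state, the expected one-step change of $\hat Q$ under $\pi_w$ is $O(\|w\|D)$. Hence
$$\bar\Delta=\bar c-\beta\hat Q+O(\|w\|D). \tag{8}$$

In the parallel system, let $Z=\|x\|_1$. The number $\kappa(w)Z$ is a convex combination of the entries of $p=w\circ x$. By (2), $\max p-\min p\le Kh_w$. Thus
$$x_n=\frac{\kappa(w)}{w_n}Z+O(D),\qquad \frac1{NR}\le\frac{\kappa(w)}{w_n}\le1. \tag{9}$$

For a stationary law $d$, let $\tilde{\mathsf P}$ and $\tilde{\mathsf E}$ refer to the time-stationary law, which is proportional to $d/\Lambda(x,a)$. The next lemma is a decomposition of the type in [17]. Its proof uses the idea that collapse into a cone suffices to prevent idleness [18].

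**Lemma 5.** *Let $d$ be a stationary law of a stationary policy in the parallel system.*

*(a) For every $z$, $\mathsf P_d(Z=z)\le K\epsilon$. Also $\mathsf P_d(\min_nx_n=0)\le K\epsilon$.*

*(b) Suppose the policy is nearly greedy for some $w\in\mathcal W$. Then under $\tilde{\mathsf P}$, $Z$ is distributed as an independent sum $Z_0+Z_1$, where $\mathsf P(Z_0=z)=\epsilon\rho^z$, $Z_1\ge0$ and $\mathsf Ee^{Z_1/K}\le K$. Moreover, $\mathsf E_dZ^j=j!\,\epsilon^{-j}(1+O(\epsilon))$ for $1\le j\le6$.*

*Proof:* Let $J=\sum_n\mu_n\mathbb I_{\{x_n=0\}}$. Balance between the levels $z-1$ and $z$ gives
$$\tilde{\mathsf P}(Z=z)=\rho\,\tilde{\mathsf P}(Z=z-1)+\tilde{\mathsf E}[J;Z=z]/\mu,\qquad z\ge0 .$$
Summing over $z$ gives $\tilde{\mathsf E}J=\mu\epsilon$. Solving the recursion gives the independent sum, with
$$\mathsf P(Z_1=z)=\tilde{\mathsf E}[J;Z=z]/(\mu\epsilon).$$
In particular $\tilde{\mathsf P}(Z=z)\le\epsilon$. The laws $d$ and $\tilde{\mathsf P}$ agree within a factor $K$, which proves (a).

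For (b), take $\|w\|=1$. If $\mu\epsilon>\frac12\min_n\mu_n$, then $h_w\ge Z/K$. The argument of Lemma 1 then gives $\tilde{\mathsf E}e^{Z/K}\le K$, and the bound on $Z_1$ follows.

Otherwise, write $\kappa=\kappa(w)$ and consider the seminorm
$$\chi=(V_w-\kappa Z^2)^{1/2}=\Big(\sum_n(p_n-\kappa Z)^2/w_n\Big)^{1/2}.$$
It is within a factor $K$ of $\max p-\min p$. We have $\mathcal L_aZ^2=2Z(J-\mu\epsilon)+O(1)$. By (2),
$$h_w-\mu\epsilon\kappa Z\ge\tfrac12\min_n\mu_n\,(\max p-\min p).$$
Let $\mathcal L$ be the generator averaged over the policy. Then (4) gives $\mathcal L\chi^2\le-\chi/K+K$. Hence $\mathcal L\chi\le\mathcal L\chi^2/(2\chi)\le-1/K$ when $\chi\ge K$.

If $J>0$, then $\chi\ge Z/K$. Choose a small $\vartheta\ge1/K$ such that $\chi\ge2\vartheta Z$ when $J>0$, and $\mathcal L(\chi-\vartheta Z)\le-1/K$ when $\chi\ge K$. The jumps of $\chi-\vartheta Z$ are bounded. So for a small $\theta\ge1/K$, the function $F=e^{\theta(\chi-\vartheta Z)}$ satisfies
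$$\mathcal LF\le-F/K+Ke^{-\theta\vartheta Z}.$$
The last term covers the states with $\chi\le K$. The comparison theorem and (a) give $\tilde{\mathsf E}F\le K\epsilon$. Since $F\ge e^{\theta\vartheta Z}$ when $J>0$, we get $\mathsf Ee^{\theta\vartheta Z_1}\le K$.

The moment formula under $\tilde{\mathsf P}$ now follows from the moments of $Z_0$. Under (Q), $d$ equals $\tilde{\mathsf P}$. Under (L),
$$\mathsf E_dZ^j=\frac{\Lambda\tilde{\mathsf E}Z^j-\mu\epsilon\,\mathsf EZ_1^j}{\Lambda-\mu\epsilon},$$
which gives the same formula. ∎

### D. Convergence of $w[k]$: quadratic cost

In this subsection we assume (Q) and that every queue has a dedicated clock. We first show that the randomness of the traffic reveals an error in any single weight.

**Lemma 6.** *Let $d$ be a stationary law of a nearly greedy policy. For every $u\in\mathbb R^N$,*
$$\mathsf E_d\|u\circ x\|^2\le K\big(\mathsf E_d\langle u,\phi\rangle^2+\|u\|^2\big).$$

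*Proof:* Run the stationary chain, and let $f_j$ be the value of $\langle u,\phi\rangle$ at epoch $j$. At the initial state $x$, choose $n$ attaining $q=\max_n|u_nx_n|$. For every action,
$$|\langle u,\phi(x,a)\rangle-V_u(x)|\le4Iq+K\|u\| .$$
Let $l=4I+1$. If $x_n<l$, then $q\le l\|u\|$. Otherwise, with conditional probability at least $1/K$, the next $l$ rings all come from one clock dedicated to queue $n$. The state then becomes $x\pm le_n$, and $V_u$ changes by $\pm2lu_nx_n+l^2u_n$. On this event,
$$|f_l-f_0|\ge(2l-8I)q-K\|u\|=2q-K\|u\| .$$
In both cases, $q^2\le K\,\mathsf E[(f_l-f_0)^2\mid x]+K\|u\|^2$. Take expectations and use $\mathsf Ef_l^2=\mathsf Ef_0^2$. ∎

We next determine $Q^*$ up to a bounded error.

**Lemma 7.** *With $V,g,h,s_i$ evaluated at $w^\circ$, uniformly in $(x,a)$,*
$$Q^*=V+g-\frac{2\gamma}{\beta\Lambda}h+2\sum_i\Big(\beta+\frac{\gamma r_i}\Lambda\Big)s_i+O(1).$$
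*Consequently, $\pi^*$ is nearly greedy for $w^\circ$, and*
$$|Q^*-\hat Q(\cdot\,;w^\circ)|+\big(Q^*-\min_aQ^*\big)\le K(1+h_{w^\circ}+S_{w^\circ}). \tag{10}$$

*Proof:* Let $\tilde Q$ be the stated expression without the error term. Some action makes all $s_i$ vanish, so $\min_a\tilde Q=V+g-2\gamma h/(\beta\Lambda)$. We have $\bar c=\beta\hat Q(\cdot\,;w^\circ)$, and $g$ and $h$ are Lipschitz. By (4) and (5),
$$\mathcal T\tilde Q=\beta\Big(V+g+2\sum_is_i\Big)+\gamma\Big(V+g-\frac{2\gamma h}{\beta\Lambda}+\frac{2\sum_ir_is_i-2h}\Lambda\Big)+O(1).$$
Since $\beta+\gamma=1$, the right side equals $\tilde Q+O(1)$. The operator $\mathcal T$ contracts bounded differences by the factor $\gamma$. Hence $|\mathcal T^j\tilde Q-\tilde Q|\le K$ for all $j$, and $|Q^*-\tilde Q|\le K$.

An action minimizing $Q^*$ therefore has $S_{w^\circ}\le K$. Comparing the formula with (5) gives (10). ∎

*Proof of Theorem 2(ii):* Put $u=w-w^\circ$ and $f=\langle u,\phi\rangle$. By (8), $\bar\Delta=-\beta f+O(D)$. For $d\in\mathcal D(w)$, Lemma 4 gives
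$$\langle u,m(w,d)\rangle=\mathsf E_d[f\bar\Delta]\le K-\tfrac\beta2\,\mathsf E_df^2. \tag{11}$$
By Lemma 6 and $\|u\|\le2C_\Gamma$, the right side is at most $K-\sigma^2\|u\|^2/K$. Apply Lemma 3 with $z=w^\circ$. ∎

*Proof of Theorem 2(iii):* Let
$$\Xi=(\hat Q(\cdot\,;w)-Q^*)^2+\big(Q^*-\min_aQ^*\big)^2+h_{w^\circ}^2 .$$
We have $|h_{w^\circ}-h_w|+|S_{w^\circ}-S_w|\le K\|u\circ x\|$. So (10) gives $\Xi\le K(f^2+D^2+\|u\circ x\|^2)$. By Lemmas 4 and 6 and by (11), there are positive constants $K_1,K_2\le K$ such that
$$\mathsf E_d[\Xi+K_1f\bar\Delta]\le K_2\quad\text{for all }w\in\mathcal W,\ d\in\mathcal D(w).$$
By Lemma 2, the uniform averages of $\Xi+K_1f\bar\Delta$ along the trajectory have limit superior at most $K_2$.

Now take $z=w^\circ$ in (7), divide by $2\alpha_k$, and sum by parts up to epoch $j$. Since $1/\alpha_k$ is nondecreasing, the average of $f\bar\Delta$ over $k<j$ is at least $-C/(j\alpha_j)-o(1)$. This tends to zero. Hence
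$$\limsup_{j\to\infty}\frac1j\sum_{k<j}\Xi(x[k],a[k],w[k])\le K. \tag{12}$$
∎

*Proof of the weight bounds in Theorem 1(iii):* Since $\mathcal W$ is bounded, we may assume that $\epsilon$ is small. By (9) and Lemmas 4 and 5, every nearly greedy policy has $\mathsf E_dx_n^2\ge\epsilon^{-2}/K$ for all $n$. Theorem 2(ii) gives $\limsup_k\|w[k]-w^\circ\|\le K\epsilon$.

By Lemma 7, $\pi^*$ is nearly greedy. So $d^*$ exists, has all moments, and satisfies the same lower bound. By (10) and Lemma 4, $\hat Q(\cdot\,;w^\circ)$ is within $K$ of $Q^*$ in $L^2(d^*)$. The minimizer $w^*$ does at least as well. Hence $\mathsf E_{d^*}\langle w^*-w^\circ,\phi\rangle^2\le K$, and Lemma 6 gives $\|w^*-w^\circ\|\le K\epsilon$. ∎

### E. Convergence of $w[k]$: linear cost

We now prove Theorem 1(ii). Again we may assume that $\epsilon$ is small. On $\mathcal W$,
$$\|w\|/K\le\kappa\le\min_nw_n,\qquad\partial_n\kappa=\kappa^2/w_n^2\in[1/K,1],\qquad\langle w,\nabla\kappa\rangle=\kappa .$$

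*Step 1: the mean update.* Put $Y=Z+1$. By (9),
$$\phi=Z^2\nabla\kappa+O(YD),\qquad \hat Q=\kappa Z^2+O(\kappa YD).$$
The mean cost is $\bar c=(Z+O(1))/(\Lambda-J)$. If $J>0$, then $Z\le KD$ by (9). Hence $\bar c=Z/\Lambda+O(D)$. Using (8) and the direct bound $|\bar\Delta|\le K(Y+\kappa Y^2)$, we obtain
$$\bar\Delta\phi=\big(Z^3/\Lambda-\beta\kappa Z^4\big)\nabla\kappa+O\big((Y^2+\kappa Y^3)D\big).$$
Lemmas 4 and 5 and the Cauchy–Schwarz inequality give
$$m(w,d)=24\beta\epsilon^{-4}(\kappa^*-\kappa)\nabla\kappa+O\big(\epsilon^{-3}(\kappa+\kappa^*)\big). \tag{13}$$
Let $\mathcal E(w)=K\epsilon^{-3}(\kappa(w)+\kappa^*)$ be a bound on the norm of the error term.

*Step 2: location of $w[k]$.* Take $z=w_{\min}\mathbf 1$, so that $w-z\ge0$ on $\mathcal W$. Apply Lemma 3 with
$$\psi(w)=\big\langle w-z,\ 24\beta\epsilon^{-4}(\kappa^*-\kappa)\nabla\kappa+\mathcal E(w)\mathbf 1\big\rangle .$$
For small $\epsilon$, this is negative whenever $\kappa(w)\ge2\kappa^*$ and $w\ne z$. Since $\|w-z\|\le K\kappa(w)$, we get $\limsup_k\|w[k]-z\|\le K\epsilon$. If $w_{\min}\ge2N\kappa^*$, then $\kappa\ge2\kappa^*$ on all of $\mathcal W$, and $w[k]\to z$.

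*Step 3: location of $w^*$.* Put $u=w^*-z\ge0$ and $f=\langle u,\phi\rangle$, and suppose $u\ne0$. Optimality of $w^*$ in the direction of $z$ gives
$$\mathsf E_{d^*}\big[f\,(\hat Q(\cdot\,;w^*)-Q^*)\big]\le0 .$$
Since moves are bounded, $Q^*\le K_3Y$ for a constant $K_3\le K$. By Cauchy–Schwarz, $\hat Q(\cdot\,;w^*)\ge\kappa(w^*)Y^2$. With $T=K_3/\kappa(w^*)$, it follows that $\mathsf E_{d^*}[fY(Y-T)]\le0$.

We have $0\le f\le\|u\|_\infty Y^2$. Lemma 5(a) gives $\mathsf P_{d^*}(Y\le2T)\le KT\epsilon$. So the negative part of $fY(Y-T)$ has mean at most $K\|u\|_\infty T^5\epsilon$. Since $Y(Y-T)\ge2T^2$ when $Y\ge2T$,
$$\mathsf E_{d^*}[f;\,Y\ge2T]\le K\|u\|_\infty T^3\epsilon. \tag{14}$$

If $\min_nw_n^*<2w_{\min}$, then $\|w^*\|\le Kw_{\min}$. Otherwise $u_n\ge\|u\|_\infty/(2R)$ for all $n$, so $f\ge\|u\|_\infty Y^2/K$. Then (14) gives $\mathsf P_{d^*}(Y\ge2T)\le KT\epsilon$. Adding the two probability bounds gives $1\le KT\epsilon$, that is, $\|w^*\|\le K\epsilon$. With Step 2, this proves the first claim of (ii).

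Next, $f\ge\|u\|_\infty$ whenever no queue is empty. So (14) and Lemma 5(a) give $1\le K(1+T+T^3)\epsilon$. Since $T\le K/w_{\min}$, this forces $\epsilon\ge w_{\min}^3/K$. For smaller $\epsilon$ we must therefore have $w^*=z$. With Step 2, this proves the second claim.

*Step 4: the scale of the weights.* Suppose $w_{\min}\le\kappa^*$, and put $\Phi=12\beta\epsilon^{-4}(\kappa-\kappa^*)^2$. By (13) and Lemma 3, at every point of differentiability a limit path satisfies
$$\langle\omega-z,\ \dot\omega+\nabla\Phi(\omega)\rangle\le\mathcal E(\omega)\|\omega-z\|\quad\text{for all }z\in\mathcal W. \tag{15}$$
Taking $z=\omega(t-s)$ and letting $s\downarrow0$ gives
$$\frac d{dt}\Phi(\omega)\le-\|\dot\omega\|\big(\|\dot\omega\|-\mathcal E(\omega)\big).$$

If $\kappa(\omega)>\kappa^*$, then every $\omega_n>w_{\min}$, so $(1-s)\omega\in\mathcal W$ for small $s>0$. If $\kappa(\omega)<\kappa^*$, then $\|\omega\|\le K\epsilon<C_\Gamma$, so $(1+s)\omega\in\mathcal W$ for small $s>0$. Using these points as $z$ in (15) gives
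$$\|\dot\omega\|\ge\epsilon^{-4}|\kappa(\omega)-\kappa^*|/K-\mathcal E(\omega).$$
For small $\epsilon$ and a large enough constant $K_4$ of type $K$, the right side is at least $2\mathcal E(\omega)$ whenever $|\kappa(\omega)-\kappa^*|\ge K_4\epsilon\kappa^*$. In that region, $\frac d{dt}\Phi(\omega)\le-2\min_{\mathcal W}\mathcal E^2<0$.

If $|\kappa(\omega(0))-\kappa^*|>K_4\epsilon\kappa^*$, then $\Phi(\omega(t))$ would be unbounded as $t\to-\infty$. This is impossible, so every limit point of $w[k]$ satisfies $|\kappa-\kappa^*|\le K\epsilon^2$. ∎

### F. Optimality gaps

Lemma 2 also controls time averages. Suppose that $G(x,w)$ is continuous in $w$, has polynomial growth, and satisfies $\tilde{\mathsf E}G\le0$ for all $w$ and $d\in\mathcal D(w)$. The term $G(x[k],w[k])(t_{k+1}-t_k)$ differs from $G/\Lambda(x[k],a[k])$ by a martingale difference bounded in $L^2$. Each such term is $o(k)$ almost surely, and $\limsup k/t_k\le\Lambda$. Applying Lemma 2 to $G/\Lambda(x,a)$ shows that the long-run time average of $G$ is at most $0$.

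*Proof of Theorem 1(i):* Lemma 5(b) gives $\tilde{\mathsf E}Z\le\rho/\epsilon+K$, and the upper bound follows. Under any policy, $Z$ dominates an initially empty single queue that receives every arrival and is served at every ring of a service clock. This is an M/M/1 queue whose stationary law is that of $Z_0$, which gives the lower bound. ∎

For any $\xi\ne0$, completing the square gives
$$V_b(x)=\frac{\langle\xi,x\rangle^2}{\sum_n\xi_n^2/b_n}+\min_{t\in\mathbb R}\sum_n\frac{(b_nx_n-t\xi_n)^2}{b_n}. \tag{16}$$
If $\xi$ is the direction of a single bottleneck, the last term lies between $0$ and $Kh_{w^\circ}^2$. By (2), this applies to the parallel system with $\xi=\mathbf 1$.

*Proof of the cost bound in Theorem 1(iii):* We have $h_{w^\circ}\le h_w+K\|w-w^\circ\|Z$. By (16) and Lemmas 4 and 5,
$$\tilde{\mathsf E}V_b\le\kappa(b)\,\mathsf EZ_0^2+K/\epsilon+K\|w-w^\circ\|^2/\epsilon^2,\qquad \mathsf EZ_0^2=\rho(1+\rho)/\epsilon^2 .$$
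Pass to time averages and use $\limsup_k\|w[k]-w^\circ\|\le K\epsilon$. The lower bound follows from $V_b\ge\kappa(b)Z^2$ and the same M/M/1 comparison. ∎

*Proof of Theorem 2(iv):* We use the drift method of [12] on the workload $X=\langle\xi,x\rangle$. When clock $i$ rings, write the increment of $X$ as $\zeta+\ell$, where $\zeta=\min_{v\in\mathcal A_i^0}\langle\xi,v\rangle$ and $0\le\ell\le K$. The successive values of $\zeta$ are i.i.d. and do not depend on the policy. Their mean is $-\epsilon'$, where $\epsilon'=H(\xi)/\Lambda>0$. Their second moment $v_2$ is at least $1/K$, since $\zeta$ is not identically zero and takes values in a fixed finite set.

Fix $w$ and $d\in\mathcal D(w)$. The bottleneck condition gives $w\circ x=t\xi+O(h_w)$ for some $t\ge0$. If $\ell>0$, then $\ell\ge1/K$ and $s_i\ge t\ell-Kh_w$, so $X\le KD$. Lemma 4 therefore gives $\mathsf E[X^2\ell]\le K$.

Stationarity of $X$ gives $\mathsf E\ell=\epsilon'$. By Cauchy–Schwarz, $\mathsf E[X\ell]\le K\sqrt{\epsilon'}$. Stationarity of $X^2$ and of $X^3$ then gives
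$$2\epsilon'\,\mathsf EX=v_2+O(\sqrt{\epsilon'}),\qquad\epsilon'\,\mathsf EX^2=v_2\,\mathsf EX+O(1).$$
Hence
$$\mathsf EX^2=\frac{v_2^2}{2\epsilon'^2}\big(1+O(\sqrt{\epsilon'})\big). \tag{17}$$

The same calculation applies to the reflected random walk $X^0_{k+1}=\max\{X_k^0+\zeta,0\}$, for which $\ell>0$ implies $X^0\le K$. Its long-run mean square therefore also satisfies (17). Under every policy, $X$ dominates this walk started at $0$, which gives a lower bound through (16).

Under SGS, (17) and Lemma 2 bound the time average of the first term of (16). By (12), the second term has average at most $K$; epoch and time averages agree because the epoch rate is constant. For small $\epsilon'$, the ratio of the upper and lower bounds is at most $1+K\sqrt{\epsilon'}$. ∎

## IV. An Example

We show that the radius in Theorem 1 cannot be replaced by zero. Take a single server, so that $\phi=(x+1)^2$ and the stationary law does not depend on $w$. Let $\phi'$ be the feature at the next epoch. Stationarity gives $\mathsf E[\phi(\phi-\phi')]=\frac12\mathsf E(\phi'-\phi)^2>0$. The mean update is therefore a decreasing affine function of $w$, with unique zero
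$$w_{\rm TD}=\frac{\mathsf E[\phi\,\bar c]}{\beta\,\mathsf E\phi^2+\frac\gamma2\mathsf E(\phi'-\phi)^2}.$$
This stays bounded as $\gamma\uparrow1$. Since $\phi\ge1$ and $Q^*\ge0$, the unconstrained least-squares weight satisfies
$$\frac{\mathsf E[\phi\,Q^*]}{\mathsf E\phi^2}\ge\frac{\mathsf E\bar c}{\beta\,\mathsf E\phi^2}\longrightarrow\infty\quad\text{as }\gamma\uparrow1 .$$
Fix $\gamma$ close to $1$, and let $\mathcal W$ contain both numbers. Lemma 3 with $z=w_{\rm TD}$ gives $w[k]\to w_{\rm TD}\ne w^*$ almost surely.

The calculation applies to both of our costs. It also applies to the cost $x[k+1]^2(t_{k+1}-t_k)$, which is admitted in [2]. The mean update does not vanish at $w^*$ in that case, so the exact convergence stated in [2, Theorem 1] does not hold in general.

## V. Conclusion

We have made the joint convergence theorem of [1] quantitative. For parallel servers, the convergence region of SGS has radius $O(1-\rho)$, and the average number of jobs is within a constant of the optimum. Stability extends to every stabilizable network in our class. With a quadratic cost and dedicated clocks, the error relative to the optimal action values is bounded uniformly in the load, and SGS is heavy-traffic optimal when there is one bottleneck.

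Three questions remain open: (i) whether the order $1-\rho$ is sharp, and whether the weights converge to a point inside the region under the quadratic cost; (ii) finite-time versions of the bounds; and (iii) whether the floor on the weights can be removed.
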